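# Smooth backfitting of proportional hazards with many components estimates a power of the truth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smooth backfitting estimator of a multiplicative hazard keeps returning stable curves in dimensions where competing estimators break down. We ask what these curves estimate. A deterministic inequality shows that the survival times alone limit the total roughness of all fitted components. For $d$ weakly dependent covariates without sparsity, we prove that the estimator recovers a common power $\alpha_j^{c}$ of the true components. For independent covariates, $c=\min\{1,(d^*/d)^{1/2}\}$ with an explicit critical dimension $d^*$, which is of order $n^{4/5}$ at the usual bandwidth. The exponent can be read off from the fit. This gives a closed-form correction that is consistent up to $d=o(n)$. No estimator is consistent throughout the model when $d$ is of order $n$.

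## 1 Introduction

Structured models promise that many covariates can be handled at the price of one. In survival analysis the standard structure is multiplicative,

$$\alpha(t,z)=\alpha^*\alpha_0(t)\alpha_1(z_1)\cdots\alpha_d(z_d).\tag{1.1}$$

Hiabu, Mammen, Martínez-Miranda and Nielsen (2021) introduced a smooth backfitting estimator for (1.1) and proved one-dimensional rates for fixed $d$. Their simulations go up to 99 active covariates with a few hundred observations. There the estimator of Lin, He and Huang (2016) usually cannot be computed, while the smooth backfitter always can. They suggest that it works even for $d$ comparable to $n$.

This paper determines what the estimator converges to in high dimensions. Up to a sharp critical dimension it finds the true components. Beyond that dimension it finds their shapes, but it multiplies all log hazard ratios by the same factor $c<1$. The factor is the same for linear and for oscillating components, although it is produced by a penalty on derivatives.

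Earlier work falls into three groups.

(i) Smooth backfitting with fixed $d$ is analysed by Mammen, Linton and Nielsen (1999), Yu, Park and Mammen (2008), Hiabu et al. (2021) and Bischofberger et al. (2023).

(ii) Meier, van de Geer and Bühlmann (2009), Gregory, Mammen and Wahl (2021) and Lee et al. (2024) treat additive regression with growing $d$. They rely on sparsity and an explicit penalty.

(iii) For the parametric Cox model with Gaussian covariates and $d$ proportional to $n$, Coolen et al. (2017) and Zhang, Zhou and Ye (2022) describe an inflation of the coefficients caused by overfitting. Massa, Jonker and Coolen (2022) obtain shrinkage without rotation from penalties matched to the covariance of the design.

The third group is closest in the form of its conclusions. Our model is nonparametric, no penalty is added, and the effect is a smoothing bias that appears while $d/n\to0$.

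Sections 2 and 3 give the model, the estimator and its correction. Section 4 describes the asymptotic results, and Section 5 relates them to the published simulations. Exact statements are in Appendix A and proofs in Appendix B.

## 2 The survival model

We observe $n$ independent copies $(T_i,\delta_i,Z_i)$ of a right-censored time $T\in(0,1]$, an event indicator $\delta$ and a time-constant covariate $Z\in[0,1]^d$. We write (1.1) as

$$\alpha(t,z)=\alpha_0(t)e^{\eta(z)},\qquad \eta(z)=\eta^*+\sum_{j=1}^d\eta_j(z_j),\qquad \int_0^1\eta_j=0,$$

so that $\alpha_j=e^{\eta_j}$. The whole model may change with $n$. Probability and expectation given $\delta=1$ are denoted by $\mathbb P_1$ and $\mathbb E_1$, and $\eta^\pm=\max(\pm\eta,0)$.

As in the simulations of Hiabu et al. (2021), the components do not shrink as $d$ grows. The log hazard therefore has a large spread, and most events occur very early in the observation window.

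## 3 Estimation

### 3.1 The smooth backfitting estimator

Let $k$ be a continuous symmetric probability density that is positive exactly on $(-1,1)$ and is $C^2$ on $[-1,1]$. The Epanechnikov kernel is an example. Put $\mu=\int u^2k(u)\,du$ and $k_b=b^{-1}k(\cdot/b)$, with $0<b\le1/2$. On $[0,1]$ define

$$K(x,z)=\frac{k_b(x-z)}{\int_0^1k_b(u-z)\,du},\qquad Kf(z)=\int_0^1K(x,z)f(x)\,dx.$$

Let $m=\sum_i\delta_i$, $\bar\delta_i=\delta_i/m$ and $Y_i(x)=\int_0^{T_i}K(x,t)\,dt$. The smoothed occurrence and exposure are

$$\widehat O(x)=\sum_i\bar\delta_iK(x_0,T_i)\prod_{j=1}^dK(x_j,Z_{ij}),\qquad \widehat E(x)=\frac1m\sum_iY_i(x_0)\prod_{j=1}^dK(x_j,Z_{ij}).$$

Write $\widehat O_j$ for the marginals of $\widehat O$. A tuple $a=(a_0,\dots,a_d)$ of nonnegative functions is *admissible* if $\log a_j\in L^1(\widehat O_j)$ for all $j$ and $\int\prod_ja_j\,\widehat E<\infty$. The local constant smooth backfitter is an admissible solution of

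$$\int\prod_{l=0}^d\widehat\alpha_l(x_l)\,\widehat E(x)\,dx_{-j}=\widehat O_j(x_j),\qquad j=0,\dots,d.\tag{3.1}$$

We absorb the constant into $\widehat\alpha_0$. For $j\ge1$ we normalize $\widehat\eta_j=\log\widehat\alpha_j$ to have integral zero.

### 3.2 Interpretation as penalized likelihood

The equations (3.1) characterize an information projection (Csiszár, 1975). Their solution minimizes

$$\Phi(a)=\log\int\prod_{j=0}^da_j\,\widehat E-\sum_{j=0}^d\int\widehat O_j\log a_j.$$

This is a negative profile log-likelihood for the hazard $\prod_jKa_j$, plus one penalty for each coordinate. For $j\geq1$ the penalty is

$$\sum_i\bar\delta_i\,(\log Ka_j-K\log a_j)(Z_{ij}).$$

For smooth $a_j$ it is about $\mu b^2/2$ times the mean of $\{(\log a_j)'\}^2$. That smoothing over covariates acts as such a penalty is known from Bishop (1995) and Wager, Wang and Liang (2013).

The proof of Proposition 1 shows that the $d$ penalties at the estimator sum to at most $D+C\log(1/b)$, where

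$$D=\log\Big(\frac1m\sum_iT_i\Big)-\sum_i\bar\delta_i\log T_i\ \ge0.$$

This quantity does not involve the covariates. The bound makes the estimator exist in any dimension, provided the events cover each covariate axis. It also forces most components to be flat once $db^2$ is much larger than $D+\log(1/b)$.

### 3.3 The power-corrected estimator

From the fit we compute

$$\widehat c=\min\Big\{1,\ \frac{2\sum_{j=0}^d\int\widehat O_j\log\widehat\alpha_j}{\sum_i\bar\delta_i\log(1/T_i)}\Big\}.\tag{3.2}$$

The corrected estimator of $\alpha_j$, $j\ge1$, is $\widehat\alpha_j^{\,1/\widehat c}$. It needs no refitting and no further tuning.

## 4 Asymptotic properties of the smooth backfitter with many components

Define

$$\Gamma=\mu b^2\sum_{j=1}^d\mathbb E_1\eta_j'(Z_j)^2,\qquad \kappa=\frac{\mathbb E_1\eta^+(Z)}{\Gamma},\qquad c=\min(1,\kappa).\tag{4.1}$$

Theorem 2 states that $\widehat\eta_j=c\,\eta_j+o_P(c)$ on average over $j$, and that $\widehat c/c\to1$. For weakly dependent covariates and $b\asymp n^{-1/5}$, it covers the range $n^{2/5}\log n\ll d\ll n$.

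For independent covariates and a centred log hazard, Corollary 3 gives

$$c\sim\min\Big\{1,\sqrt{d^*/d}\Big\},\qquad d^*=\frac{2\sigma^2}{\pi\mu^2\gamma^4b^4},\tag{4.2}$$

where $\sigma^2=d^{-1}\sum_j\operatorname{Var}\eta_j(Z_j)$ and $\gamma^2=d^{-1}\sum_j\mathbb E\eta_j'(Z_j)^2$. At $d=4d^*$, for example, a hazard ratio of 9 is reported as 3. Stronger effects fail earlier: doubling every $\eta_j$ divides $d^*$ by four.

Correlation can help. If a common factor makes $\eta(Z)$ of order $d$, the estimator is consistent for every bounded value of $db^4$.

The idea of the proof is as follows. Along the path $a_j=\alpha_j^s$, $0\le s\le1$, the criterion is approximately $\Gamma(s^2/2-s\kappa)$, which is smallest at $s=c$. The main task is to exclude all other tuples, including arbitrary baselines. We do so by constructing a nearly optimal solution of the dual problem. It moves the covariates of the events down the gradient of $\eta$, towards individuals with more exposure, and then tilts the kernels so that every marginal is restored.

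## 5 The simulation models revisited

Hiabu et al. (2021) use the Epanechnikov kernel with $b=0.3$. Their Model 1 alternates the components $-z$ and $2z$, and their Model 2 alternates $2\sin(\pi z)$ and $2z$. For uniform covariates on $[-1,1]$, formula (4.2) gives $d^*\approx262$ and $d^*\approx23$, respectively. They report the following mean integrated squared errors for the odd components at $n=500$.

| | $d=2$ | $d=9$ | $d=30$ | $d=99$ |
|---|---|---|---|---|
| Model 1, independent | 0.019 | 0.022 | 0.030 | 0.064 |
| Model 2, independent | 0.105 | 0.166 | 0.329 | 0.738 |
| Model 2, correlation 0.5 | 0.111 | 0.157 | 0.211 | 0.330 |

The errors stay small in Model 1. In Model 2 they grow, and in high dimensions correlation reduces them. This agrees with Section 4, but the comparison is only qualitative. Their bandwidth is not small, their design does not meet all our assumptions, and some entries rest on few runs.

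# Appendix

## A Assumptions and results

Let $N=\lceil4/b\rceil$ and split $[0,1]$ into equal *cells* $I_1,\dots,I_N$. We measure errors by

$$\|f\|_b=\max_l\,N\int_{I_l}|f|.$$

This norm dominates $\int|f|$ and, up to a constant, $\sup|Kf|$. The first result uses no model.

**Proposition 1.** *Suppose that, in every covariate, every cell contains at least a fraction $\nu/N>0$ of the events. Then (3.1) has an admissible solution. It minimizes $\Phi$, and $\widehat\eta_1,\dots,\widehat\eta_d$ are unique. With $C$ depending only on $k$,*

$$\frac1d\sum_{j=1}^d\|\widehat\eta_j\|_b\le C(\sqrt y+by),\qquad y=\frac{D+\log(1/b)}{\nu\,db^2}.$$

For the asymptotic theory, fix $L\ge1$.

**[A1]** $Z$ has a positive $C^2$ density $p$ on $[0,1]^d$. We have $|\partial_j\log p|\le L$ for all $j$, and $\log p(z)+L|z|^2/2$ is convex.

**[A2]** The $\eta_j$ are $C^2$ with $|\eta_j'|,|\eta_j''|\le L$ and $\sum_j\int\eta_j'^2\ge d/L$. Also $1/L\le\alpha_0\le L$.

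**[A3]** The censoring time is the minimum of two times. The first is conditionally independent of the survival time given $Z$ and has hazard $\lambda\alpha(t,Z)$, with $0\le\lambda\le L$. The second, $R\in(0,1]$, is independent of everything else, and $\mathbb P(R\le t)\le Lt$.

**[A4]** $b^2\log n\to0$, $nb^4\to\infty$ and $db^2/\log n\to\infty$.

We also need one of the following two conditions.

**[B1]** If $f$ changes by at most 1 when one coordinate changes, then for every set $J$ of coordinates, $\mathbb E\{f(Z)\mid Z_J=z_J\}$ changes by at most $L$ when one coordinate of $z_J$ changes. The events $\eta(Z)>\sqrt d/L$ and $\eta(Z)<-\sqrt d/L$ each have probability at least $1/L$. Finally, $d=o(n)$.

**[B2]** $\mathbb P\{\eta(Z)>0\}\ge1/L$, $|\eta(Z)|/(db^2)\to\infty$ in probability, and $db^4\le L$.

The first part of [B1] is a weak dependence condition of Dobrushin type. It holds, for example, for independent blocks of at most $L$ covariates.

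The bounds in [A1] are preserved under mixing. So [A1] holds if, given a latent factor, the covariates are independent and their log densities have two continuous derivatives bounded by $L$. Condition [B2] is meant for such designs. Its conditions on $\eta$ hold, for some $L$, if $\eta(Z)/d$ has a limit law that charges $(0,\infty)$ and has no atom at zero.

**Theorem 2.** *Assume [A1]–[A4] and either [B1] or [B2]. The estimator exists with probability tending to one. With $c$ as in (4.1),*

$$\frac1d\sum_{j=1}^d\|\widehat\eta_j-c\eta_j\|_b=o_P(c),\qquad \frac{\widehat c}{c}\to1\ \text{ in probability}.$$

*Consequently $d^{-1}\sum_j\|\widehat\eta_j/\widehat c-\eta_j\|_b\to0$ in probability. Under [B2], $c=1$ for large $n$.*

**Corollary 3.** *Assume [A1]–[A4], independent covariates, $\sigma^2\ge1/L$, $\mathbb E\eta(Z)=o(\sqrt d)$ and $d=o(n)$. Then Theorem 2 applies and (4.2) holds. In particular, $d^{-1}\sum_j\|\widehat\eta_j-\eta_j\|_b\to0$ in probability if and only if $\limsup d/d^*\le1$.*

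The condition $d=o(n)$ cannot be weakened.

**Proposition 4.** *Let $n\le Md$ for a fixed integer $M$. Take $Z$ uniform, $\alpha_0=1$, $\eta^*=0$, $\lambda=0$, $R=1$ and $\eta_j(z)=\sum_{r=1}^{2M}\vartheta_{jr}\cos(\pi rz)$ with $\vartheta_{jr}\in[1,2]$. No estimator $\widetilde\eta$ satisfies $d^{-1}\sum_j\int|\widetilde\eta_j-\eta_j|\to0$ in probability along all sequences of these models.*

The results concern the covariate components, averaged over $j$. We make no claim about estimation of the baseline or about the local linear version. The range $db^2=O(\log n)$ is not covered, nor are strongly dependent designs with $db^4\to\infty$.

## B Proofs

Constants $C$ depend only on $k$ and $L$, and in B.1 and B.2 only on $k$. The kernel $K$ vanishes for $|x-z|\ge b$ and is at most $C/b$. It is at least $1/(Cb)$ for $|x-z|\le b/2$, and it is $C/b^2$-Lipschitz in each argument.

For admissible $a$ put $A_i=\log(T_i^{-1}\int a_0Y_i)$. Then

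$$\Phi(a)=\log\Big\{\frac1m\sum_iT_ie^{A_i}\prod_{j\ge1}Ka_j(Z_{ij})\Big\}-\sum_{j\ge0}\int\widehat O_j\log a_j.\tag{B.1}$$

### B.1 Two lemmas

The first lemma controls an arbitrary baseline.

**Lemma 5.** *If $\delta_i=1$, then $K\log a_0(T_i)\le A_i+C\log(1/b)$. If also $T_i\le n^{-2}$ and $nb$ is large enough, then*

$$K\log a_0(T_i)\le(1-1/n)\min_lA_l+A_i/n+C\log n.$$

*Proof.* Let $q$ be a probability density on $[0,1]$ with $\log a_0\in L^1(q)$ and $Y_l/T_l\ge\beta q^2$. Jensen's inequality and $\int q\log q\ge0$ give

$$\int q\log a_0\le A_l+\log(1/\beta).\tag{B.2}$$

By the Lipschitz bound, $K(x,t)\ge K(x,T_i)/2$ on a fraction at least $b^2K(x,T_i)/C$ of $[0,T_i]$. Hence

$$Y_i/T_i\ge b^2K(\cdot,T_i)^2/C,\tag{B.3}$$

and the first claim follows from (B.2).

The function $\underline K=\min_{t\le n^{-2}}K(\cdot,t)$ has mass at least $1-C/(n^2b)\ge1-1/n$. Put $q=\underline K/\int\underline K$ and $q'=nK(\cdot,T_i)-(n-1)q$. Both are probability densities. For every $l$ we have $Y_l/T_l\ge n^{-2}\underline K\ge q^2/(Cn^3)$. By (B.3), $Y_i/T_i\ge b^2q'^2/(Cn^2)$. Apply (B.2) to $q$ and $q'$. ∎

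The second lemma compares the penalty with a discrete total variation. For $l<N$ let $I_l^+=I_l\cup I_{l+1}$. Define

$$\omega_l(\psi)=\min_{u\in\mathbb R}N\int_{I_l^+}|\psi-u|,\qquad V(\psi)=\sum_{l<N}\omega_l(\psi),\qquad H(\psi)=\frac1N\sum_{l<N}h(\omega_l(\psi)),$$

where $h(t)=t^2/(1+t)$. The function $h$ is convex and increasing on $[0,\infty)$, so $H\ge h(V/N)$. We also use

$$h(t)\le s\ \Rightarrow\ t\le\sqrt s+s,\qquad\qquad ts\le h(t)+s^2\quad\text{for }0\le s\le1/2.\tag{B.4}$$

For bounded $r$ put $\rho_l(r)=\sup_{x\in I_l^+}|\int_0^xr|+b\sup_{I_l^+}|r|$.

**Lemma 6.** *Let $\psi$ be integrable.*

*(a) $\|\psi-\int\psi\|_b\le3V(\psi)$.*

*(b) If $\int r=0$, then $|\int\psi r|\le C\sum_l\omega_l(\psi)\rho_l(r)$.*

*(c) Let $K'(\cdot,z)$ be probability densities with $K'(x,z)\ge1/(C_0b)$ for $|x-z|\le b/2$. Let weights $w_i\ge0$ at points $z_i$ give every cell mass at least $\nu/N$. Then, with $C_1$ depending only on $C_0$,*

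$$\sum_iw_i(\log K'e^\psi-K'\psi)(z_i)\ge\nu H(\psi)/C_1.$$

*Proof.* Let $\psi_l$ be the mean of $\psi$ on $I_l$. Then $|\psi_{l+1}-\psi_l|\le\omega_l$. On each of $I_l$ and $I_{l+1}$, the mean absolute deviation of $\psi$ from its cell mean is at most $2\omega_l$. This gives (a). It also gives (b), because

$$\int\psi r=\sum_l\int_{I_l}(\psi-\psi_l)r-\sum_{l<N}(\psi_{l+1}-\psi_l)\int_0^{l/N}r.$$

For (c), take $z\in I_l$ with $l<N$, and put $u=\log K'e^\psi(z)$, which we may assume finite. Since $e^t-1-t\ge h(|t|)/2$,

$$u-K'\psi(z)=K'\{e^{\psi-u}-1-(\psi-u)\}(z)\ge\tfrac12h\big(K'|\psi-u|(z)\big)\ge h(\omega_l)/C_1.$$

Now sum over the cells. ∎

### B.2 Proof of Proposition 1

Drop the censored terms in (B.1), and apply Jensen's inequality and Lemma 5. This gives

$$\Phi(a)\ge\sum_i\bar\delta_i\log T_i-C\log(1/b)+\sum_{j\ge1}\sum_i\bar\delta_i(\log Ka_j-K\log a_j)(Z_{ij}).\tag{B.5}$$

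The constant tuple has $\Phi(1)=\log(m^{-1}\sum_iT_i)$. So $\Phi(a)\le\Phi(1)$ bounds the double sum by $D+C\log(1/b)$. By Lemma 6(c) and convexity,

$$h\Big(\frac1{dN}\sum_{j\geq1}V(\log a_j)\Big)\le Cb^2y.$$

Now (B.4) and Lemma 6(a) give the stated bound for every such $a$.

*Existence.* With the other components fixed, $\Phi$ equals $\log\int a_j\widehat E_j-\int\widehat O_j\log a_j$ up to a constant, where $\widehat E_j=\int\prod_{l\ne j}a_l\,\widehat E\,dx_{-j}$. By Jensen's inequality this is minimal exactly when $a_j\widehat E_j\propto\widehat O_j$. That choice is admissible. For $j\ge1$, both $\widehat E_j$ and $\widehat O_j$ are bounded above and away from zero. For $j=0$, use (B.3). Hence every minimizer of $\Phi$ solves (3.1) after rescaling.

Put $s_i=\prod_{j\ge1}Ka_j(Z_{ij})$. Minimizing over $a_0$ leaves

$$\int\widehat O_0\log\frac{\sum_is_iY_i}{m\widehat O_0}-\sum_{j\ge1}\int\widehat O_j\log a_j.\tag{B.6}$$

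Take a minimizing sequence with $\int\log a_j=0$ for $j\geq1$. By (B.5) and Lemma 6, $\int|\log a_j|$ is bounded along it. Then (B.5) bounds $Ka_j(Z_{ij})$ at every event, and hence bounds $\int a_j$. Since also $Ka_j\ge\exp(K\log a_j)$, the vector $s$ stays in a compact subset of $(0,\infty)^n$.

Pass to a subsequence on which the measures $a_j\,dx$ converge weakly. The first term of (B.6) is continuous and increasing in $s$. The others are relative entropies up to constants. They are weakly lower semicontinuous and depend only on the absolutely continuous parts of the limits. Discarding the singular parts can only decrease $s$, so it yields a minimizer.

*Uniqueness.* If $\widehat\alpha$ solves (3.1), then $F=\prod_j\widehat\alpha_j\widehat E$ is a probability density with marginals $\widehat O_j$. For admissible $a$ and $u=\sum_j\log(a_j/\widehat\alpha_j)$,

$$\Phi(a)-\Phi(\widehat\alpha)\ge\log\int Fe^u-\int Fu\ge0.$$

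Equality forces $u$ to be constant on the kernel box around each event. For $j\ge1$, the ratio $a_j/\widehat\alpha_j$ is then constant on every $I_l^+$, and hence on $[0,1]$. ∎

### B.3 Proof of Theorem 2

Inequalities are for large $n$. Those involving the sample hold with probability tending to one.

**Step 1: orders of magnitude.** By [A3], $\mathbb P(\delta=1\mid Z)=g(\eta(Z))$, where

$$g(t)=\frac{\mathbb E\{1-\exp(-Xe^t)\}}{1+\lambda},\qquad X=(1+\lambda)\int_0^R\alpha_0.$$

Here $X\le C$ and $\mathbb P(X\le x)\le Cx$. It follows that

$$g(0)\ge1/C,\qquad g(t)\le Ce^t,\qquad 0\le g'(t)\le\min\{g(t),Ce^{-t}\}.$$

Thus $\mathbb P(\delta=1)\ge1/C$, $\mathbb P_1\le C\mathbb P$ and $\mathbb E_1\eta^-\le C$. The density $O_j$ of $Z_j$ under $\mathbb P_1$ satisfies $|(\log O_j)'|\le2L$. In particular $\Gamma\asymp db^2$.

The probability that $Te^{\eta^+(Z)}$ lies outside $[n^{-2},n]$ is at most $Cn^{-2}$. Hence

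$$\max_i|\log T_i+\eta^+(Z_i)|\le2\log n.\tag{B.7}$$

Under [B1], suppose $f$ changes by at most 1 per coordinate. Azuma's inequality gives

$$\mathbb P\{|f(Z)-\mathbb Ef(Z)|>x\}\le2e^{-x^2/(2L^2d)}.\tag{B.8}$$

Therefore $|\mathbb E\eta|\le C\sqrt d$, $\mathbb E\eta^4\le Cd^2$ and $\kappa\Gamma\asymp\sqrt d$. Under [B2], $\eta/\Gamma\to\infty$ in $\mathbb P_1$-probability, so $c=1$.

Put $\Lambda=c^2\Gamma$ and $\tau=c\mu b^2$. In both cases $\Lambda\asymp\min(db^2,b^{-2})$ and $\tau\asymp\min(b^2,d^{-1/2})$. Thus

$$\log n=o(\Lambda),\qquad n\tau^2\to\infty,\qquad d\tau^2\le C,\qquad \Lambda\asymp cd\tau\asymp dN^2\tau^2.\tag{B.9}$$

In both cases we also have $\Lambda\le\kappa\Gamma$, $d=o(n)$ and $n^{-1/2}\|\eta-\mathbb E\eta\|_{L^4(\mathbb P)}=o(\Lambda)$. It follows that the $\bar\delta$-averages of $\eta(Z_i)$ and of $\log(1/T_i)$ both equal $\kappa\Gamma+o_P(\Lambda)$.

**Step 2: an upper bound.** We show that

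$$\inf\Phi\le-c\kappa\Gamma+\Lambda/2+o_P(\Lambda).\tag{B.10}$$

Put $\beta_j=\log Ke^{c\eta_j}-c\eta_j$ and $J_j=\log Ke^{c\eta_j}-cK\eta_j$. Everywhere, $|\beta_j|\le Ccb$ and $0\le J_j\le Cc^2b^2$. On $[b,1-b]$, we have $|\beta_j|\le Ccb^2$ and $J_j=c^2\mu b^2\eta_j'^2/2+O(c^2b^3)$. So the $\bar\delta$-average of $\sum_jJ_j(Z_{ij})$ is $\Lambda/2+o_P(\Lambda)$.

We will choose functions $\theta_j$ and a number $\bar\xi$ such that $\xi_j=\log Ke^{\theta_j}-c\eta_j$ satisfies

$$K\theta_j=c\eta_j+\xi_j-J_j+o(c^2b^2)\ \text{ uniformly},\qquad \max_i\Big|\sum_j\xi_j(Z_{ij})-\bar\xi\Big|=o_P(\Lambda).\tag{B.11}$$

Given these, insert $a_0=e^{c\eta^*-\bar\xi}$ and $a_j=e^{\theta_j}$ in (B.1). The first term is at most $o_P(\Lambda)$, by (B.7) and $c\eta\le\eta^+$. The remaining terms sum to $-c\kappa\Gamma+\Lambda/2+o_P(\Lambda)$. This proves (B.10).

Under [B1], take $\theta_j=c\eta_j$, so that $\xi_j=\beta_j$, and let $\bar\xi=\sum_j\mathbb E\beta_j(Z_j)$. By (B.8), the maximum in (B.11) is at most $Ccb\sqrt{d\log n}\le C\sqrt{\Lambda\log n}$.

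Under [B2], split $[0,1]$ into $\lceil b^{-1/2}\rceil$ equal intervals. Let $\bar\beta_j$ be the step function of the averages of $\beta_j$ on them. Since $\int|\beta_j|\le Cb^2$, its supremum and total variation are at most $Cb^{3/2}$. Take $\theta_j=\eta_j-\bar\beta_j$. Then $\xi_j=\beta_j-K\bar\beta_j+O(b^{5/2})$, which gives the first part of (B.11).

By [A1], the conditional density $f$ of $Z_j$ given $Z_1,\dots,Z_{j-1}$ is bounded by $C$ and is $C$-Lipschitz. Hence

$$\Big|\int\xi_jf\Big|\le\Big|\int(\beta_j-\bar\beta_j)f\Big|+C\int|\bar\beta_j-K\bar\beta_j|+Cb^{5/2}\le Cb^{5/2}.$$

Also $|\xi_j|\le Cb$. With $\bar\xi=0$, Azuma's inequality bounds the maximum in (B.11) by $Cdb^{5/2}+Cb\sqrt{d\log n}=o(\Lambda)$.

**Step 3: moving the events.** Fix a small $\varepsilon>0$. Constants $C_\varepsilon$ and the order symbols may depend on $\varepsilon$, while $C$ does not.

Let $\chi$ be smooth with values in $[0,1]$, zero outside $[\varepsilon,1-\varepsilon]$ and one on $[2\varepsilon,1-2\varepsilon]$. Put

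$$v_j=\chi\eta_j',\qquad \Psi_s(z)=\big(z_j-s\tau v_j(z_j)\big)_{j\le d},\qquad G=\frac{\mu b^2}{\Gamma}\sum_j(v_j\eta_j')(Z_j).$$

Then $0\le G\le C$, and $G_0=\mathbb E_1G-\varepsilon$ lies in $[1-C\varepsilon,1]$. Let $\zeta=\sqrt{\Lambda\log n}$, so that $\log n\ll\zeta\ll\Lambda$. Put $S_0=\eta^+(Z)/(\kappa\Gamma)$ under [B1] and $S_0=1$ under [B2]. Then $\mathbb E_1S_0=1$ and $\mathbb E_1S_0^2\le C$.

Let $U$ be an independent uniform variable on $[0,1]$, and let $\mathcal T$ be the tail event $\{S_0>1/\varepsilon+U\}$. Define

$$S=\varepsilon\Big\lceil\frac{S_0}{\varepsilon G_0}\Big\rceil\,\mathbf 1\{\eta(Z)\ge\zeta\}\,\mathbf 1_{\mathcal T^c},\qquad Z'=\Psi_S(Z).$$

The variable $S$ is at most $C_\varepsilon$ and takes at most $C_\varepsilon$ values. Since $\mathbb E_1S_0\mathbf 1_{\mathcal T}\le C\varepsilon$, its mean $\bar s=\mathbb E_1S$ satisfies $|\bar s-1|\le C\varepsilon$.

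Let $Z''=Z'$, with one exception. If $c<1$ and $\mathcal T$ occurs, draw $Z''$ independently from the density proportional to $\varphi_-p$, where $\varphi_-=\min(1,\eta^-/\sqrt d)$. This exception arises only under [B1], where $\mathbb E\varphi_-\ge1/C$. Note that $Z''=Z$ whenever $\eta(Z)<\zeta$.

We claim that

$$\mathbb E_1\eta^+(Z'')\le(\kappa-c)\Gamma+C\varepsilon\Lambda.\tag{B.12}$$

Taylor's formula and $d\tau^2\le C$ give $\eta(Z')\le\eta(Z)-c\Gamma SG+C_\varepsilon$.

Under [B1], (B.8) shows that $G<G_0$ has probability at most $2e^{-d/C_\varepsilon}$. Since $|\eta|\le Cd$, this event is negligible. The event $\eta(Z)<\zeta$ contributes at most $\zeta$. Outside these two events and $\mathcal T$, we have $SG\ge S_0$, so

$$\eta^+(Z'')\le(\kappa-c)\Gamma S_0+C_\varepsilon.$$

On $\mathcal T$, the value $\eta^+(Z'')$ is zero if $c<1$ and equals $(\kappa-c)\Gamma S_0+\Lambda S_0$ if $c=1$. Taking expectations proves (B.12).

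Under [B2], $SG\le C$. With $\mathbb P_1$-probability tending to one, $\eta(Z)\ge\Gamma SG$ and $S\ge1/G_0$. Hence $\mathbb E_1\eta^+(Z'')\le\Gamma\{\kappa-\mathbb E_1SG+o(1)\}\le\Gamma\{\kappa-1+o(1)\}$, which again gives (B.12).

We also need that no single covariate has much influence on $S$. With $\bar S_j(z)=\mathbb E_1(S\mid Z_j=z)$,

$$\frac1d\sum_j\int|\bar S_j-\bar s|\to0.\tag{B.13}$$

Indeed, $d^{-1}\sum_j\mathbb E_1|\bar S_j(Z_j)-\bar s|$ is the $\mathbb P_1$-covariance of $S$ and $d^{-1}\sum_j\operatorname{sign}\{\bar S_j(Z_j)-\bar s\}$. Both variables are bounded. Under [B2] the variance of the first tends to zero. Under [B1] that of the second does, by (B.8).

**Step 4: representing the move by sample weights.** For fixed real $s$, the map $\Psi_s$ is a diffeomorphism of the cube. Put

$$\ell_s(z)=\frac{p(z)}{p(\Psi_sz)\det\Psi_s'(z)},\qquad W=\sum_j(v_j'+v_j\partial_j\log p).$$

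The convexity in [A1] and $d\tau^2\le C$ give $\log\ell_s\le s\tau W+C_\varepsilon s^2$. Since $\mathbb E\,\ell_s(Z)^{-1}=1$, it follows that $\mathbb Ee^{-s\tau W}\le e^{C_\varepsilon s^2}$. Applying this with $-3s$ in place of $s$ yields $\mathbb E\ell_s(Z)^3\le e^{12C_\varepsilon s^2}$.

Define $q$ by

$$q(z)p(z)\,dz=\mathbb P\{\delta=1,\ \eta(Z)\ge\zeta,\ Z''\in dz\}.$$

Then $q\le C+\sum_s\ell_s\circ\Psi_s^{-1}$, where $s$ runs over the values of $S$. A change of variables gives $\mathbb E\,\ell_s(\Psi_s^{-1}Z)^4=\mathbb E\ell_s(Z)^3$. Hence $\mathbb Eq(Z)^4\le C_\varepsilon$. Also $\mathbb Eq(Z)\ge1/C$.

Put $u_i=\bar\delta_i\mathbf 1\{\eta(Z_i)\ge\zeta\}$ and define the probability vector

$$w_i=\bar\delta_i+\Big(1-\frac1n\Big)\Big\{\frac{q(Z_i)}{\sum_lq(Z_l)}\sum_lu_l-u_i\Big\}.$$

These weights estimate the $\mathbb P_1$-law of $Z''$. By Chebyshev's inequality and the fourth-moment bounds, $\sum_iw_i\eta^+(Z_i)=\mathbb E_1\eta^+(Z'')+o_P(\Lambda)$. With (B.7) and (B.12),

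$$\sum_iw_i\log T_i\ge-(\kappa-c)\Gamma-C\varepsilon\Lambda.\tag{B.14}$$

By (B.7), $u_i>0$ implies $T_i\le n^{-2}$. So Lemma 5 gives, for every admissible $a$,

$$\int\widehat O_0\log a_0\le\sum_iw_iA_i+C\log n.\tag{B.15}$$

Let $\Delta_j$ be the sum of two Kolmogorov distances. The first is between $Z_{1j},\dots,Z_{nj}$ weighted by $w$ and the $\mathbb P_1$-law of $Z_j'$. The second is between the same points weighted by $\bar\delta$ and $O_j$. We claim that

$$\max_j\Delta_j=o_P(b),\qquad \frac1d\sum_j\Delta_j^2\le C\varepsilon\tau^2.\tag{B.16}$$

We use the following case of Theorem 2.14.1 of van der Vaart and Wellner (1996). For independent copies $(Q_i,X_i)$ of a pair of real variables,

$$\mathbb E\sup_x\Big|\frac1n\sum_iQ_i\mathbf 1(X_i\le x)-\mathbb EQ\mathbf 1(X\le x)\Big|^4\le\frac{C\,\mathbb EQ^4}{n^2}.$$

Let $\Delta_j''$ be defined like $\Delta_j$, with $Z''$ in place of $Z'$. The inequality gives $\sum_j\Delta_j''^{\,4}=O_P(d/n^2)$. Since $d=o(n)$ and $nb^4\to\infty$, the maximum of the $\Delta_j''$ is $o_P(b)$. Their mean square is $O_P(1/n)=o_P(\tau^2)$.

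It remains to compare $Z''$ with $Z'$ when $c<1$. In that case $\tau\asymp d^{-1/2}$. Their densities under $\mathbb P_1$ differ by $fp$, where

$$f=\frac{\mathbb E_1\varphi_+}{\mathbb E\varphi_-}\,\varphi_--\frac{g(\eta)}{\mathbb P(\delta=1)}\,\varphi_+,\qquad \varphi_+=\min\{1,(S_0-1/\varepsilon)^+\}.$$

Here $\mathbb Ef=0$ and $\mathbb Ef^2\le C\varepsilon^2$. Moreover $f$ is a $C/\sqrt d$-Lipschitz function of $\eta$, because $g'(t)\le Ce^{-t}$. The $j$th marginals differ in total variation by at most $\nu_j=\mathbb E|\mathbb E(f\mid Z_j)|$. By [B1], $\nu_j\le C/\sqrt d=o(b)$. By (B.8),

$$\sum_j\nu_j=\operatorname{Cov}\Big(f,\sum_j\operatorname{sign}\mathbb E(f\mid Z_j)\Big)\le C\varepsilon\sqrt d.$$

So $d^{-1}\sum_j\nu_j^2\le C\varepsilon/d$, and (B.16) follows.

Since $|Z_j'-Z_j|\le C_\varepsilon b^2$, (B.16) shows that both $w$ and $\bar\delta$ give every cell mass at least $1/(CN)$ in every covariate. In particular Proposition 1 applies, and the estimator exists and minimizes $\Phi$.

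**Step 5: restoring the marginals.** Define

$$\theta_j^*(x)=c\bar s\int_0^xv_j,\qquad K_j^*(x,z)=\frac{K(x,z)e^{\theta_j^*(x)}}{Ke^{\theta_j^*}(z)},\qquad r_j=\sum_iw_iK_j^*(\cdot,Z_{ij})-\widehat O_j.$$

Then $\int r_j=0$. We show that

$$\max_{j,l}\rho_l(r_j)=o_P(b),\qquad \frac1{dN}\sum_{j,l}\rho_l(r_j)^2\le C\varepsilon\tau^2.\tag{B.17}$$

Let $\bar r_j=\mathbb E_1\{K_j^*(\cdot,Z_j')-K(\cdot,Z_j)\}$. As functions of $z$, both $bK_j^*(x,z)$ and $\int_0^xK_j^*(x',z)\,dx'$ are $C/b$-Lipschitz and constant on each side of $[x-b,x+b]$. So their total variation is at most $C$, and the same holds for $K$. Integration by parts gives $\rho_l(r_j-\bar r_j)\le C\Delta_j$.

If $Z_j$ is within $\varepsilon/2$ of the boundary, then $K_j^*(\cdot,Z_j')=K(\cdot,Z_j)$ and $v_j(Z_j)=0$. Otherwise, with $u=(x-Z_j)/b$ and $v=v_j(Z_j)$,

$$K_j^*(x,Z_j')=b^{-1}k(u+c\mu bSv)\{1+c\bar svbu+O(cb^2)\}.$$

In both cases,

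$$K_j^*(x,Z_j')-K(x,Z_j)=cv\{\bar s\,uk(u)+\mu Sk'(u)\}+\mathcal R(x),\tag{B.18}$$

where

$$|\mathcal R(x)|\le C_\varepsilon c\,\big\{b\,\mathbf 1(|u|\le2)+\mathbf 1(\big||u|-1\big|\le C_\varepsilon b)\big\}.$$

The second indicator allows for jumps of $k'$ at $\pm1$. It follows that $\mathbb E_1|\mathcal R(x)|\le C_\varepsilon cb^2$ and $\int|\mathcal R|\le C_\varepsilon cb^2$. The other terms of (B.18) integrate to zero, so $\int_0^x\mathcal R$ vanishes unless $|x-Z_j|\le2b$. Therefore $\rho_l(\mathbb E_1\mathcal R)\le C_\varepsilon\tau b$.

For the main term, let $\tilde k(u)=\mu^{-1}\int_u^\infty tk(t)\,dt$. This is a probability density on $[-1,1]$, and $uk(u)=-\mu\tilde k'(u)$. The $\mathbb P_1$-expectation of the main term in (B.18) is thus the derivative of

$$\tau\Big[\bar s\,(k_b-\tilde k_b)*(v_jO_j)+k_b*\{v_jO_j(\bar S_j-\bar s)\}\Big],$$

a function that vanishes at $0$. Both $k-\tilde k$ and its derivative integrate to zero, and $v_jO_j$ is $C_\varepsilon$-Lipschitz. So the first convolution contributes at most $C_\varepsilon\tau b$ to $\rho_l$. Altogether,

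$$\rho_l(r_j)\le C\Delta_j+C_\varepsilon\tau\Big\{b+\frac1b\int_{\operatorname{dist}(z,I_l^+)\le b}|\bar S_j(z)-\bar s|\,dz\Big\}.$$

The expression in braces is at most $C_\varepsilon$. Its average over $j$ and $l$ tends to zero by (B.13). With (B.16), this proves (B.17).

**Step 6: a matching lower bound.** Put $\psi_j=\widehat\eta_j-\theta_j^*$. We have the identity

$$\log K\widehat\alpha_j=K_j^*\widehat\eta_j-Q_j+J_j^*,$$

where $Q_j=K_j^*\theta_j^*-\log Ke^{\theta_j^*}$ and $J_j^*=\log K_j^*e^{\psi_j}-K_j^*\psi_j$. In (B.1), use $\log\sum_ie^{x_i}\ge\sum_iw_ix_i$, and then (B.14) and (B.15). This gives

$$\Phi(\widehat\alpha)\ge-(\kappa-c)\Gamma-C\varepsilon\Lambda+\sum_j\Big\{-\sum_iw_iQ_j(Z_{ij})+\int\theta_j^*r_j+\int\psi_jr_j+\sum_iw_iJ_j^*(Z_{ij})\Big\}.$$

We bound the terms in braces in turn.

First, $Q_j=c^2\bar s^2\mu b^2v_j^2/2+O(c^2b^3)$ and $v_j^2\le\eta_j'^2$. By (B.16), the $w$-average of $\eta_j'(Z_{ij})^2$ is $\mathbb E_1\eta_j'(Z_j)^2+o_P(1)$, uniformly in $j$. So $\sum_{i,j}w_iQ_j(Z_{ij})\le(1/2+C\varepsilon)\Lambda$.

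Second, $\omega_l(\theta_j^*)\le Cc/N$. Lemma 6(b), (B.17) and (B.9) give $\sum_j|\int\theta_j^*r_j|\le C\sqrt\varepsilon\,cd\tau\le C\sqrt\varepsilon\Lambda$.

Third, Lemma 6(c) gives $\sum_iw_iJ_j^*(Z_{ij})\ge2c_0H(\psi_j)$, with $c_0>0$ independent of $\varepsilon$. Since $N\rho_l(r_j)=o_P(1)$ uniformly, Lemma 6(b) and the second inequality in (B.4) give

$$\Big|\int\psi_jr_j\Big|\le c_0H(\psi_j)+CN\sum_l\rho_l(r_j)^2.$$

By (B.17) and (B.9), the last terms sum over $j$ to at most $C\varepsilon\Lambda$. We conclude that

$$\Phi(\widehat\alpha)\ge-(\kappa-c)\Gamma-\Lambda/2-C\sqrt\varepsilon\Lambda+c_0\sum_jH(\psi_j).\tag{B.19}$$

The leading terms of (B.10) and (B.19) differ by $(1-c)(\kappa-c)\Gamma$. This is zero because $c=\min(1,\kappa)$. Hence $\sum_jH(\psi_j)\le C\sqrt\varepsilon\Lambda$. Convexity of $h$ and (B.4) now give

$$\frac1d\sum_jV(\psi_j)\le C\varepsilon^{1/4}c.$$

Moreover, $V(\theta_j^*-c\eta_j)\le Cc\int|\bar sv_j-\eta_j'|\le C\varepsilon c$. Since $V$ is a seminorm and $\varepsilon$ is arbitrary, Lemma 6(a) proves the first assertion.

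The bounds (B.10) and (B.19) also show that

$$\sum_{j=0}^d\int\widehat O_j\log\widehat\alpha_j=-\Phi(\widehat\alpha)=c\kappa\Gamma-\Lambda/2+o_P(\Lambda).$$

By Step 1, the ratio in (3.2) is therefore $c\{2-c/\kappa+o_P(1)\}$. This equals $c\{1+o_P(1)\}$ if $\kappa\le1$, and it is at least $1+o_P(1)$ if $\kappa>1$. So $\widehat c/c\to1$ in probability. ∎

### B.4 Proof of Corollary 3

By the central limit theorem, $\eta(Z)/(\sigma\sqrt d)$ is asymptotically standard normal, and its second moment is bounded. So [B1] holds with a larger $L$.

The bounds on $g$ in Step 1 show that $g(\eta)-(1+\lambda)^{-1}\mathbf 1(\eta>0)\to0$ in probability. Hence $\mathbb E_1\eta^+\sim\sigma\sqrt{2d/\pi}$. The law of large numbers gives $\Gamma\sim\mu b^2d\gamma^2$, so $\kappa\sim\sqrt{d^*/d}$.

The last claim follows because $d^{-1}\sum_j\|\eta_j\|_b$ is bounded above and away from zero. ∎

### B.5 Proof of Proposition 4

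Such an estimator would converge uniformly over $\vartheta$. Its cosine coefficients, truncated to $[1,2]$, would then estimate $\vartheta$ with total mean squared error $o(d)$.

Give $\vartheta$ the uniform prior on its cube, which has dimension $P=2Md\ge2n$. Condition on the covariates. The data depend on $\vartheta$ only through the $n$ linear forms $\eta(Z_i)$. Choose orthonormal coordinates $(\vartheta',\vartheta'')\in\mathbb R^n\times\mathbb R^{P-n}$ such that these forms depend only on $\vartheta'$.

The vector $\vartheta$ has differential entropy zero and covariance $I/12$. Gaussian laws maximize entropy for a given second moment, so $\vartheta'$ has entropy at most $(n/2)\log(2\pi e/12)$. Since $n\le P-n$, the conditional entropy of $\vartheta''$ given $\vartheta'$ is at least $-\frac{P-n}2\log(2\pi e/12)$.

By the same Gaussian bound, every predictor of $\vartheta''$ from $\vartheta'$ has mean squared error at least

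$$\frac{12(P-n)}{(2\pi e)^2}\ge\frac{12Md}{(2\pi e)^2}.$$

This contradicts the error $o(d)$. ∎
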